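# On the duality gap in the minimization of entropy functionals

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex integral functionals of vector-valued functions are minimized when finitely many moments are constrained, or penalized by an arbitrary convex function. Whenever the value is finite, it equals an attained maximum determined by two faces, and a Pythagorean identity holds. For the entropy functionals of Csiszár and Matúš with a proper value function, this yields a construction of the generalized dual maximizer, an identity in place of their dual inequality, and an exact formula for the duality gap, without any constraint qualification. These three results extend to strictly convex integrands on $\mathbb R^n$ if the dual domain has nonempty interior and a dual constraint qualification holds.**

## I. Introduction

Let $(X,\mathcal X,\mu)$ be a σ-finite measure space and $\varphi$ a measurable mapping from $X$ to the $d\times n$ matrices. Let $\beta\colon X\times\mathbb R^n\to(-\infty,+\infty]$ be a normal integrand [13, Chapter 14] whose sections $\beta(x,\cdot)$ are proper, convex and lower semicontinuous (lsc). Denote by $\mathcal G$ the set of measurable $g\colon X\to\mathbb R^n$ such that $\varphi g$ and the positive part of $\beta(\cdot,g)$ are integrable. This set is assumed nonempty; Lemma 1 gives a criterion. For $g\in\mathcal G$ and $a\in\mathbb R^d$ let

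$$J(g)=\int_X\beta(\cdot,g)\,d\mu,\qquad m(g)=\int_X\varphi g\,d\mu,\qquad \mathcal L_a=\{g\in\mathcal G\colon m(g)=a\}.$$

The *primal value* $H(a)=\inf_{\mathcal L_a}J$ is a convex function of $a$, with effective domain $M=m(\mathcal G)$. Its conjugate is

$$K(\vartheta)=\int_X\beta^*(\cdot,\varphi^T\vartheta)\,d\mu,$$

with effective domain $\Theta$. The *dual value* $H^{**}(a)$ is the supremum of $\ell_a(\vartheta)=\langle\vartheta,a\rangle-K(\vartheta)$, and $H(a)-H^{**}(a)$ is the *duality gap*.

The setting is called *scalar* if $n=1$ and each $\beta(x,\cdot)$ is finite on $(0,+\infty)$ and infinite on $(-\infty,0)$. It is called *classical* if, moreover, $\beta(x,\cdot)=\gamma$ does not depend on $x$, $\gamma$ is strictly convex and differentiable on $(0,+\infty)$, and the first coordinate $\varphi_0$ of $\varphi$ equals 1. Then $u$ denotes the derivative of $\gamma^*$, and $B$ the Bregman distance of $\gamma$, as in [5].

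In the classical setting, Csiszár and Matúš [5, Theorem 2] expressed each finite primal value as the maximum in a dual problem restricted to a face. They obtained from it the generalized minimizer $g_a$ and a Pythagorean identity. Their result on the dual problem is weaker. For $H$ proper and $H^{**}(a)$ finite, [5, Theorem 3] asserts the existence of a unique function $h_a$, the generalized dual maximizer, such that

$$H^{**}(a)-\ell_a(\vartheta)\geqslant B\big(h_a,u(\langle\vartheta,\varphi\rangle)\big)+\int_Xh_a\,|\gamma'(0)-\langle\vartheta,\varphi\rangle|_+\,d\mu \tag{1}$$

for all $\vartheta\in\Theta$ with $\langle\vartheta,\varphi\rangle<\gamma'(+\infty)$ a.e. A construction of $h_a$ was known for $\gamma(t)=t\ln t$ [4]. A general construction and a formula for the gap were left open in [5, Section V]. The sequel [7] extends both theorems to scalar strictly convex integrands, under a dual constraint qualification. It also bounds the gap from below by the Bregman distance of the two generalized solutions [7, Theorem 9.5, Remark 9.10].

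This work solves the two open problems by extending [5, Theorem 2] until it covers the dual problem as well. In the classical setting, with $H$ proper and $H^{**}(a)$ finite, the answer is as follows. Let $N$ be the barrier cone of $\Theta$, and $c$ a relative interior point of $M\cap(a-N)$. Let $F$ and $G$ be the faces of $M$ and $N$ whose relative interiors contain $c$ and $a-c$, and let $\hat F=\{\varphi\in\operatorname{span}F\}$. Then

$$H^{**}(a)=\gamma(0)\,\mu(X\setminus\hat F)+\max_{\vartheta\in cl(\Theta+G^\perp)}\Big[\langle\vartheta,a\rangle-\int_{\hat F}\gamma^*(\langle\vartheta,\varphi\rangle)\,d\mu\Big], \tag{2}$$

where $0\cdot\infty=0$. Each maximizer $\vartheta^*$ gives $h_a=u(\langle\vartheta^*,\varphi\rangle)\mathbf 1_{\hat F}$, and

$$J(g)=H^{**}(a)+B(g,h_a)+\int_Xg\,|\gamma'(0)-\langle\vartheta^*,\varphi\rangle|_+\,d\mu,\qquad g\in\mathcal L_a. \tag{3}$$

In particular, if $\gamma$ is steep, that is, $\gamma'(0)=-\infty$, then *the duality gap equals the Bregman distance from $\mathcal L_a$ to $h_a$*.

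Sections II and III collect tools. In Section IV, Theorem 1 extends [5, Theorem 2] to general $\beta$ and arbitrary convex penalties. In Section V, Theorem 2 proves (2) and (3) and supplies the term missing from (1). It applies to convex subsets of $\Theta$ that satisfy a condition (R), which is automatic in the scalar setting. In Section VI, under the same condition on $\Theta$, Theorem 3 computes the gap and Theorem 4 characterizes when $H=H^{**}$.

*Remark 1.* Several ideas are borrowed. The use of the barrier cone, and of the closure of a projected parameter set, comes from the treatment of exponential families in [4]. Passing to minimal faces before dualizing is facial reduction [2], used here in the two-sided form of [14]. The exchange argument in Lemma 3 is traditional for set-valued integrals, cf. [10]. Multivariate integrands were considered in [6], and convex constraint sets under a constraint qualification in [9]. Lemma 6 is a relaxation formula of a known kind, cf. [12], [1], [9], [3], and is proved here in the form needed. The main novelty claimed lies in the construction and the identities of Theorems 2 and 3, and in the criterion of Theorem 4.

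## II. Preliminaries

**2.1.** The terminology of [11] is used. Faces are nonempty, $lin(C)$ is the span of $C-C$, and $\iota_C$ equals 0 on $C$ and $+\infty$ elsewhere. A face $F$ of a convex set $C$ satisfies $F=C\cap\mathit{aff}(F)$. Null sets are discarded without comment. Strict convexity of $\beta$ means strict convexity of each section on its effective domain. A point $\vartheta$ is *regular* for $\beta$ if $\varphi(x)^T\vartheta$ is interior to $dom\,\beta^*(x,\cdot)$ for a.e. $x$. In the scalar setting, the existence of a regular point in $\Theta$ is the dual constraint qualification of [7].

**2.2.** The epigraphs of a normal integrand admit a pointwise dense sequence of measurable selections [13, Theorem 14.5]. Hence there are measurable functions $t_k$ such that the pairs $(t_k(x),\beta(x,t_k(x)))$ are dense in the graph of $\beta(x,\cdot)$. The infimum over $t$ of a continuous function of $(t,\beta(x,t))$, depending measurably on $x$, can therefore be taken over $k$. It is measurable. If finite, it is attained by a measurable $t(x)$ up to any prescribed positive measurable error.

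This gives an elementary answer to the question in [5, Section III] of when $H$ is identically $+\infty$.

**Lemma 1.** *The set $\mathcal G$ is nonempty if and only if $\int_X\inf_t\big[\,|\beta(x,t)|_++\|\varphi(x)t\|\,\big]\,\mu(dx)$ is finite.*

*Proof.* Necessity is obvious. For sufficiency, attain the infimum up to a positive integrable error. □

Let $g_0\in\mathcal G$, and let $t$ be measurable with $\beta(\cdot,t)$ finite. There are sets $X_j\uparrow X$ of finite measure on which $\varphi t$ and $\beta(\cdot,t)$ are bounded. The functions equal to $t$ on $X_j$ and to $g_0$ elsewhere belong to $\mathcal G$. They are called *patches* of $t$.

The next lemma is a version of the interchange rule [13, Theorem 14.60], see also [7, Theorem 1.1].

**Lemma 2.** *The negative part of $\beta^*(\cdot,\varphi^T\vartheta)$ is integrable for each $\vartheta$, and $H^*=K$.*

*Proof.* Let $w(g)=\langle\vartheta,\varphi g\rangle-\beta(\cdot,g)$. Then $w(g)\leqslant\beta^*(\cdot,\varphi^T\vartheta)$, which gives the first assertion and $H^*\leqslant K$. Fix $g_0\in\mathcal G$, and let $y_k(x)$ be the first of $g_0(x),t_1(x),\dots,t_k(x)$ that maximizes $w$. Then $w(g_0)\leqslant w(y_k)\uparrow\beta^*(\cdot,\varphi^T\vartheta)$. Monotone convergence along the patches of $y_k$ gives $H^*(\vartheta)\geqslant\int w(y_k)\,d\mu$. It remains to let $k\to\infty$. □

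**2.3.** For $\vartheta\in\Theta$ and measurable $g$ let

$$\omega_\vartheta(x,t)=\beta(x,t)+\beta^*(x,\varphi(x)^T\vartheta)-\langle\vartheta,\varphi(x)t\rangle,\qquad D(g,\vartheta)=\int_X\omega_\vartheta(\cdot,g)\,d\mu .$$

The function $\omega_\vartheta(x,\cdot)$ is nonnegative, convex and lsc, with infimum 0. If $\vartheta$ is regular, its level sets are bounded [11, Corollary 14.2.2]. If $\varphi g$ is integrable and $D(g,\vartheta)$ is finite then $g\in\mathcal G$. Integration gives

$$J(g)+\langle\vartheta,a-m(g)\rangle=\ell_a(\vartheta)+D(g,\vartheta),\qquad g\in\mathcal G. \tag{4}$$

## III. Faces of the effective domain of $H$

For a face $F$ of $M$, choose $g_0\in\mathcal G$ with $m(g_0)\in F$ and define the affine sets

$$A_F(x)=\{t\in\mathbb R^n\colon\varphi(x)(t-g_0(x))\in lin(F)\}.$$

**Lemma 3.** *A function $g\in\mathcal G$ has $m(g)\in F$ if and only if $g(x)\in A_F(x)$ a.e.*

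*Proof.* The latter condition implies $m(g)\in M\cap\mathit{aff}(F)=F$. Conversely, let $m(g)\in F$ and $Y\in\mathcal X$. Exchanging the values of $g$ and $g_0$ on $Y$ produces two functions in $\mathcal G$. Their moment vectors have the same midpoint as $m(g)$ and $m(g_0)$, so both belong to $F$. Thus $\int_Y\varphi(g-g_0)\,d\mu\in lin(F)$ for every $Y$, and $\varphi(g-g_0)\in lin(F)$ a.e. □

In particular, $A_F$ does not depend on $g_0$. Let $\beta_F=\beta+\iota_{A_F}$, again a normal convex integrand. The objects built from $\beta_F$ are denoted by $H_F$, $K_F$, $\ell_a^F$, $\omega^F_\vartheta$ and $D_F$. By Lemma 3, $H_F$ equals $H$ on $F$ and $+\infty$ elsewhere. By Lemma 2, $H_F^*=K_F$. Since $\beta_F^*\leqslant\beta^*$, one has $K_F\leqslant K$, and points regular for $\beta$ are regular for $\beta_F$. Lemma 3 applied to the patches of the $t_k$ shows that $\beta_M=\beta$.

If $\beta$ is strictly convex and $\vartheta\in dom(K_F)$, then $\omega^F_\vartheta(x,\cdot)$ has at most one zero. When the zero exists for a.e. $x$, it is denoted by $f_{F,\vartheta}(x)$.

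**Lemma 4.** *In the scalar setting $lin(F)=\operatorname{span}F$. The set $A_F(x)$ equals $\mathbb R$ on $\hat F=\{\varphi\in\operatorname{span}F\}$ and $\{0\}$ elsewhere. Consequently,*

$$K_F(\vartheta)=\int_{\hat F}\beta^*(\cdot,\langle\vartheta,\varphi\rangle)\,d\mu-\int_{X\setminus\hat F}\beta(\cdot,0)\,d\mu .$$

*Proof.* The set $\{g_0>0\}$ is a countable union of sets $Y$ of finite measure on which $\beta(\cdot,g_0/2)$ and $\beta(\cdot,3g_0/2)$ are bounded. The two functions $g_0(1\pm\frac12\mathbf 1_Y)$ belong to $\mathcal G$ and have midpoint $g_0$, so their moment vectors are in $F$. By Lemma 3, $\varphi\in lin(F)$ a.e. on $Y$. Hence $g_0$ vanishes where $\varphi\notin lin(F)$, and $m(g_0)\in lin(F)$. The assertions follow. □

In the classical setting, $f_{F,\vartheta}$ exists exactly when $\langle\vartheta,\varphi\rangle<\gamma'(+\infty)$ a.e. on $\hat F$. Then, by [5, Lemma 3], for $g\geqslant0$ vanishing outside $\hat F$,

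$$f_{F,\vartheta}=u(\langle\vartheta,\varphi\rangle)\mathbf 1_{\hat F},\qquad D_F(g,\vartheta)=B(g,f_{F,\vartheta})+\int_Xg\,|\gamma'(0)-\langle\vartheta,\varphi\rangle|_+\,d\mu. \tag{5}$$

In this setting $dom(K_F)$, if nonempty, contains a point regular for $\beta_F$: it suffices to decrease the first coordinate of any of its elements.

Below, $\langle\tau,m(f)\rangle$ stands for $\int_X\langle\tau,\varphi f\rangle\,d\mu$, even if only this component of $\varphi f$ is integrable.

**Lemma 5.** *Let $E,F$ be faces of $M$, $\eta\in dom(K_E)$ and $\vartheta\in dom(K_F)$. If $D_E(f,\eta)=0$ and $D_F(f,\vartheta)<+\infty$, then $\langle\eta-\vartheta,\varphi f\rangle$ is integrable and*

$$\ell^E_a(\eta)-\ell^F_a(\vartheta)=D_F(f,\vartheta)+\langle\eta-\vartheta,a-m(f)\rangle .$$

*Proof.* Both $\beta_E(\cdot,f)$ and $\beta_F(\cdot,f)$ are finite a.e., hence equal. Subtracting $\omega^E_\eta(\cdot,f)=0$ from $\omega^F_\vartheta(\cdot,f)$ gives

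$$\omega^F_\vartheta(\cdot,f)=\beta_F^*(\cdot,\varphi^T\vartheta)-\beta_E^*(\cdot,\varphi^T\eta)+\langle\eta-\vartheta,\varphi f\rangle .$$

All terms but the last are integrable, so the last one is too. Now integrate. □

## IV. Generalized minimizer under a convex penalty

Let $\rho$ be a proper convex function on $\mathbb R^d$, not necessarily lsc, and let $a\in\mathbb R^d$. Call $g\in\mathcal G$ *admissible* if $a-m(g)\in dom(\rho)$. Let $v$ be the infimum of

$$\Phi(g)=J(g)+\rho(a-m(g))$$

over the admissible functions.

If admissible functions exist, take $c$ in the relative interior of $C=M\cap(a-dom(\rho))$. Let $F$ be the face of $M$ with $c\in ri(F)$, and $G$ the face of $dom(\rho)$ with $a-c\in ri(G)$. By [11, Theorems 18.1, 18.2], these are the smallest faces containing $C$ and $a-C$, so they do not depend on $c$. Let $\rho_G=\rho+\iota_G$.

**Theorem 1.** *Suppose that $v$ is finite.*

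*(i) The value is an attained maximum,*

$$v=\max_{\vartheta\in\mathbb R^d}\big[\ell^F_a(\vartheta)-\rho_G^*(\vartheta)\big].$$

*(ii) For each maximizer $\vartheta$ and each admissible $g$, with $s=a-m(g)$,*

$$\Phi(g)=v+D_F(g,\vartheta)+\big[\rho(s)+\rho_G^*(\vartheta)-\langle\vartheta,s\rangle\big],$$

*and the bracket is nonnegative.*

*(iii) Let $\beta$ be strictly convex and $\vartheta$ a maximizer. If $f_{F,\vartheta}$ exists, every minimizing sequence converges to it in measure on sets of finite measure. Otherwise no minimizing sequence converges in this sense. The function does exist if some $\vartheta_0\in dom(K_F)\cap dom(\rho_G^*)$ is regular for $\beta_F$.*

*Proof.* (i) Since $v>-\infty$, the value $H(c)$ is finite. As $c\in ri(F)$, the function $H_F$ is proper [11, Theorem 7.2]. The inclusions $C\subseteq F$ and $a-C\subseteq G$ give

$$v=\inf_b\,[H_F(b)+\rho_G(a-b)].$$

The point $c$ lies in the relative interior of the effective domain of each summand. Fenchel's duality theorem [11, Theorem 31.1] and $H_F^*=K_F$ yield the assertion.

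(ii) An admissible $g$ has $m(g)\in F$ and $s\in G$. By Lemma 3, eq. (4) applies to $\beta_F$ and gives $J(g)=\ell_a^F(\vartheta)+D_F(g,\vartheta)-\langle\vartheta,s\rangle$. Substitute $\ell_a^F(\vartheta)=v+\rho_G^*(\vartheta)$. The bracket is nonnegative by Fenchel's inequality for $\rho_G$.

(iii) If $\Phi(g_k)\to v$ then $D_F(g_k,\vartheta)\to0$ by (ii). Hence each subsequence has a further one along which $\omega^F_\vartheta(x,g_k(x))\to0$ a.e. Along the latter, every cluster point of $g_k(x)$ is a zero of $\omega^F_\vartheta(x,\cdot)$, by lower semicontinuity. So convergence of a minimizing sequence forces $f_{F,\vartheta}$ to exist.

Conversely, a convex lsc function with a unique minimizer has bounded level sets [11, Corollary 8.7.1]. Thus, if $f_{F,\vartheta}$ exists, the subsequence converges to it a.e. This proves its measurability and the claimed convergence.

Finally, eq. (4) and Fenchel's inequality give

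$$D_F(g_k,\vartheta_0)\leqslant\Phi(g_k)+\rho_G^*(\vartheta_0)-\ell_a^F(\vartheta_0),$$

which is bounded in $k$. By Fatou's lemma, $\liminf\omega^F_{\vartheta_0}(x,g_k(x))$ along the above subsequence is finite a.e. As $\vartheta_0$ is regular, $g_k(x)$ has a cluster point along it. □

*Remark 2.* For $\rho=\iota_{\{0\}}$ one has $v=H(a)$, $a\in ri(F)$ and $\rho_G^*=0$. In the classical setting, Lemma 4 and eq. (5) then turn Theorem 1 into [5, Theorem 2]. Other indicator functions confine $m(g)$ to an arbitrary convex set. Matrix-valued functionals, such as the integral of $\operatorname{tr}(g\ln g)$, are also covered.

## V. Construction of the generalized dual maximizer

In this section $\Xi$ is a nonempty convex subset of $\Theta$, and $\Psi(a)=\sup_{\vartheta\in\Xi}\ell_a(\vartheta)$. The choice $\Xi=\Theta$ gives $\Psi=H^{**}$. Let $\sigma$ be the support function of $\Xi$ and $N=dom(\sigma)$ its barrier cone. The following condition is used.

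**(R)** *The setting is scalar, or $\Xi$ has nonempty interior and contains a regular point.*

**Lemma 6.** *Under* (R), *for all $a\in\mathbb R^d$,*

$$\Psi(a)=\inf_{g\in\mathcal G}\big[J(g)+\sigma(a-m(g))\big].$$

*Proof.* Denote the infimum by $P(a)$. For measurable $g$ let

$$Q(g)=\sup_{\vartheta\in\Xi}\,[\ell_a(\vartheta)+D(g,\vartheta)].$$

By (4), $Q(g)=J(g)+\sigma(a-m(g))$ on $\mathcal G$. Hence $P\geqslant\Psi$, and it suffices to treat a point $a$ with $\Psi(a)$ finite.

The function $P$ is the infimal convolution of $H$ and $\sigma$. It is proper and convex, with conjugate $K+\iota_{cl(\Xi)}$. By concavity of $\ell_a$ along segments issuing from $ri(\Xi)$, the supremum of $\ell_a$ over $cl(\Xi)$ equals $\Psi(a)$. Thus $\Psi$ is the closure of $P$. There are therefore $a_k\to a$ and $g_k\in\mathcal G$ with $J(g_k)+\sigma(a_k-m(g_k))\to\Psi(a)$. By (4),

$$\limsup_kD(g_k,\vartheta)\leqslant\Psi(a)-\ell_a(\vartheta),\qquad\vartheta\in\Xi. \tag{6}$$

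Since $D$ is convex in $g$, (6) also holds for the arithmetic means of any subsequence.

Fix $\vartheta_0\in ri(\Xi)$, write $\omega=\omega_{\vartheta_0}$, and let $\pi$ be the orthogonal projection to $lin(\Xi)$. Take a basis of $lin(\Xi)$ consisting of vectors $\tau$ with $\vartheta_0\pm\tau\in\Xi$. The inequalities $\omega_{\vartheta_0\pm\tau}\geqslant0$ give a constant $L$ and an integrable function $w$ such that

$$\|\pi\varphi(x)t\|\leqslant L\,\omega(x,t)+w(x). \tag{7}$$

So, if $D(g,\vartheta_0)$ is finite, then $p(g)=\int_X\pi\varphi g\,d\mu$ exists and

$$Q(g)=\ell_a(\vartheta_0)+D(g,\vartheta_0)+\sup_{\vartheta\in\Xi}\langle\vartheta-\vartheta_0,a-p(g)\rangle. \tag{8}$$

Komlós' theorem [8] is applied next. It states that a sequence bounded in $L_1$ of a finite measure has a subsequence whose arithmetic means converge a.e. Fix an integrable function $q$ with $0<q\leqslant1$.

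*The second alternative in* (R). Here $\pi$ is the identity. The point $\vartheta_0$ can be chosen regular, on an open segment joining a regular point of $\Xi$ to an interior one. Then $\omega(x,\cdot)$ grows at least linearly, so

$$\lambda(x)=\sup_t\frac{\|t\|}{1+\omega(x,t)}$$

is finite. It is measurable by 2.2. By (6), the sequence $g_k$ is bounded in $L_1$ of the measure with density $q/(1+\lambda)$. Let $h$ be the a.e. limit of the means of a subsequence. Fatou's lemma and (6) give $Q(h)\leqslant\Psi(a)$. By (7), $\varphi h$ is integrable, so $h\in\mathcal G$ and $P(a)\leqslant\Psi(a)$.

*The scalar setting.* By (6) and (7), the sequence $g_k$ is bounded in $L_1$ of the measure with density $\min\{q,\|\pi\varphi\|\}$. Define $h$ on $\{\pi\varphi\neq0\}$ as the a.e. limit of the means of a subsequence. On $\{\pi\varphi=0\}$ the integrand $\omega_\vartheta$ does not depend on $\vartheta\in\Xi$. Given $\varepsilon>0$, choose $h$ there so that the integral of $\omega(\cdot,h)$ over this set is at most $\varepsilon$. Fatou's lemma gives $Q(h)\leqslant\Psi(a)+\varepsilon$.

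The function $h$ may have no moment vector. By (8), it suffices to find functions $g\in\mathcal G$ with $p(g)=p(h)$ and $D(g,\vartheta_0)$ arbitrarily close to $D(h,\vartheta_0)$.

Let $Y=\{h>0\}$. Take sets $Y_j\uparrow Y$ of finite measure on which $\varphi h$, $\omega(\cdot,h/2)$ and $\omega(\cdot,3h/2)$ are bounded. Fix $g_0\in\mathcal G$, and let $h_j$ equal $g_0$ on $Y\setminus Y_j$ and $h$ elsewhere. Then $h_j\in\mathcal G$. By dominated convergence, $p(h_j)\to p(h)$ and $D(h_j,\vartheta_0)\to D(h,\vartheta_0)$.

Let $W$ be the span of the vectors $\int_Z\pi\varphi h\,d\mu$, where $Z$ is a measurable subset of some $Y_j$. Then $\pi\varphi\in W$ a.e. on $Y$, whence $p(h)-p(h_j)\in W$. Choose sets $Z_1,\dots,Z_r\subseteq Y_{j_0}$ whose vectors form a basis of $W$. The coordinates $s_{ij}$ of $p(h)-p(h_j)$ in this basis tend to 0 as $j\to\infty$. For large $j$ the functions

$$\tilde h_j=h_j+\sum_is_{ij}\,h\mathbf 1_{Z_i}$$

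lie between $h/2$ and $3h/2$ on $Y_{j_0}$ and equal $h_j$ elsewhere. They belong to $\mathcal G$ and satisfy $p(\tilde h_j)=p(h)$. As $\omega(x,\cdot)$ is convex and continuous on $(0,+\infty)$, bounded convergence on $Y_{j_0}$ gives $D(\tilde h_j,\vartheta_0)\to D(h,\vartheta_0)$. □

Outside the scalar setting, neither requirement in (R) can be dropped.

*Example 1.* Let $\mu$ be the Cauchy distribution, $n=1$, $\beta=\iota_{[0,1]}$ and $\varphi(x)=(1,x)$. Every point is regular, $\Theta=\mathbb R\times\{0\}$ and $H^{**}(1,0)=0$. No $g\in\mathcal G$ has integral 1, so the infimum in Lemma 6 is $+\infty$ for $\Xi=\Theta$ and $a=(1,0)$.

Next, let $X$ be a single point of unit mass, $\varphi t=t_1$, and $\beta$ the indicator function of $\{t\in\mathbb R^2\colon t_1>0,\ t_1t_2\geqslant1\}$. Then $\Theta=(-\infty,0]$ has no regular point. Here $H^{**}(0)=0$, while the infimum at $a=0$ is $+\infty$.

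**Theorem 2.** *Assume* (R). *Then $\Psi(a)$ is finite if and only if $a\in M+N$. For such $a$, let $F$ and $G$ be the faces assigned in Section IV to $\rho=\sigma$.*

*(i) The value is an attained maximum,*

$$\Psi(a)=\max\{\ell_a^F(\vartheta)\colon\vartheta\in cl(\Xi+G^\perp)\}.$$

*(ii) Each maximizer $\vartheta^*$ satisfies*

$$J(g)=\Psi(a)+D_F(g,\vartheta^*),\qquad g\in\mathcal L_a. \tag{9}$$

*(iii) If $\beta$ is strictly convex and $\Xi$ contains a regular point, then $h_a=f_{F,\vartheta^*}$ exists and*

$$\Psi(a)-\ell_a(\vartheta)=D(h_a,\vartheta)+\langle\vartheta^*-\vartheta,a-m(h_a)\rangle,\qquad\vartheta\in\Xi, \tag{10}$$

*where the last term is nonnegative. Moreover, $h_a$ is the only function $h$ with $\Psi(a)-\ell_a(\vartheta)\geqslant D(h,\vartheta)$ for all $\vartheta\in\Xi$.*

*Proof.* The first assertion follows from Lemma 6, which also shows that $v=\Psi(a)$ for $\rho=\sigma$. The face $G$ of the cone $N$ contains 0, so $G=N\cap\operatorname{span}G$. Hence $\sigma+\iota_G$ is the support function of $\Xi+G^\perp$. Its conjugate is the indicator function of $cl(\Xi+G^\perp)$. Thus (i) is Theorem 1(i), and (ii) is Theorem 1(ii) with $s=0$.

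Under the hypotheses of (iii), a regular point of $\Xi$ can serve as $\vartheta_0$ in Theorem 1(iii). So $h_a$ exists and is the a.e. limit of a sequence $g_k$ with $\Phi(g_k)\to\Psi(a)$. For $\vartheta\in\Xi$, eq. (4) gives $\ell_a(\vartheta)+D(g_k,\vartheta)\leqslant\Phi(g_k)$. By Fatou's lemma,

$$D(h_a,\vartheta)\leqslant\Psi(a)-\ell_a(\vartheta).$$

Lemma 5, applied to the faces $F$ and $M$, yields (10). The displayed inequality says that the last term of (10) is nonnegative.

Let $h$ satisfy the same inequality. The integral $\delta$ of the nonnegative function

$$\tfrac12\beta(\cdot,h)+\tfrac12\beta(\cdot,h_a)-\beta\big(\cdot,\tfrac{h+h_a}2\big)$$

is at most $\frac12D(h,\vartheta)+\frac12D(h_a,\vartheta)$. Hence $\delta\leqslant\Psi(a)-\ell_a(\vartheta)$ for all $\vartheta\in\Xi$, so $\delta=0$. Strict convexity implies $h=h_a$ a.e. □

In the classical setting with $H$ proper, all hypotheses hold for $\Xi=\Theta$. By Lemma 4 and eq. (5), parts (i) and (ii) become (2) and (3). Dropping the last term in (10) gives (1), so $h_a$ is indeed the function of [5, Theorem 3].

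## VI. The duality gap

From now on $\Xi=\Theta$ is nonempty, so that $H$ is proper. For $a\in M$, let $F$, $\vartheta^*$ and $h_a$ be as in Theorem 2. Let $E$ be the face of $M$ with $a\in ri(E)$. By Theorem 1 with $\rho=\iota_{\{0\}}$, the function $\ell_a^E$ attains its maximum $H(a)$ at some $\eta$.

**Theorem 3.** *If $\Theta$ satisfies* (R) *and $a\in M$, then*

$$H(a)-H^{**}(a)=\inf_{g\in\mathcal L_a}D_F(g,\vartheta^*).$$

*If, in addition, $\beta$ is strictly convex and $\Theta$ contains a regular point, then $g_a=f_{E,\eta}$ exists and*

$$H(a)-H^{**}(a)=D_F(g_a,\vartheta^*)+\langle\eta-\vartheta^*,a-m(g_a)\rangle, \tag{11}$$

*where both terms are nonnegative. In the classical setting with $\gamma$ steep, the gap equals $\inf_{g\in\mathcal L_a}B(g,h_a)$, and it vanishes if and only if $g_a=h_a$.*

*Proof.* The first formula follows by taking the infimum in (9). Under the additional hypotheses, Theorem 1(iii) shows that $g_a$ exists and is the a.e. limit of a minimizing sequence in $\mathcal L_a$. By (9) and Fatou's lemma, $D_F(g_a,\vartheta^*)$ does not exceed the gap. Lemma 5 gives (11), and the second term is then nonnegative.

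In the classical setting with $\gamma$ steep, the integral in (5) vanishes. This gives the formula for the gap. It also shows, by (11), that a zero gap forces $B(g_a,h_a)=0$, thus $g_a=h_a$.

Conversely, let $g_a=h_a$. Steepness makes $u$ positive and injective on $(-\infty,\gamma'(+\infty))$. Hence $\hat E=\hat F$, and $\langle\eta-\vartheta^*,\varphi\rangle=0$ a.e. on this set. The functions in $\mathcal L_a$ vanish outside $\hat E$, so $\langle\eta-\vartheta^*,a\rangle=0$. Both terms in (11) are therefore zero. □

Absence of a gap at all points depends on effective domains only.

**Theorem 4.** *If $\Theta$ satisfies* (R), *then $H=H^{**}$ on $\mathbb R^d$ if and only if $M+N=M$ and*

$$dom(K_E)\subseteq cl\big(\Theta+lin(E)^\perp\big)\quad\text{for every face }E\text{ of }M.$$

*Proof.* By Theorem 2, the condition $M+N=M$ means that $H$ and $H^{**}$ have the same effective domain.

If $H=H^{**}$ then $H_E=H+\iota_{\mathit{aff}(E)}$ is a proper sum of lsc convex functions. By [11, Theorem 16.4], $K_E$ is the closure of the infimal convolution of $K$ with the support function of $\mathit{aff}(E)$. The latter has effective domain $lin(E)^\perp$, and the inclusion follows.

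Conversely, let $a\in M$, with $E$ and $\eta$ as above. Suppose that $b\in M$ and $s=a-b\in N$. Then $a$ is the midpoint of the points $b$ and $a+s$ of $M$. Hence $b\in E$ and $s\in lin(E)$. The assumed inclusion gives $\langle\eta,s\rangle\leqslant\sigma(s)$, so

$$H(b)\geqslant\ell_b^E(\eta)=H(a)-\langle\eta,s\rangle\geqslant H(a)-\sigma(s).$$

By Lemma 6, $H^{**}(a)\geqslant H(a)$. □

*Remark 3.* Consider the classical setting with $\mu$, $\gamma(0)$ and $\gamma'(+\infty)$ finite. Then $M$ is the $\varphi$-cone of $\mu$ [5, Theorem 1]. The closure of $\Theta$ consists of the points with $\langle\vartheta,\varphi\rangle\leqslant\gamma'(+\infty)$ a.e. Thus $N=cl(M)$ and $\sigma(s)=\gamma'(+\infty)s_0$ on $N$, and the first condition of Theorem 4 says that $M$ is closed. In that case the second condition holds too. Indeed, $N\cap lin(E)=E$, and $\langle\vartheta,s\rangle\leqslant\gamma'(+\infty)s_0$ for $\vartheta\in dom(K_E)$ and $s\in E$, by Lemma 4. So here $H=H^{**}$ exactly when the $\varphi$-cone is closed.

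The construction is now applied to [5, Example 4].

*Example 2.* On $X=[0,1]^2$ let $\mu$ be Lebesgue measure plus unit masses at $(0,\frac13)$ and $(0,\frac23)$. Let $\varphi(x)=(1,x_1,x_2)$, $\gamma(t)=-2\sqrt t$ and $a=(1,0,\frac13)$. The only function in $\mathcal L_a$ equals 1 at the first atom and vanishes elsewhere, so $H(a)=-2$.

By Remark 3, $N$ is the cone over the closed square. The face $F$ is the cone over the segment joining the atoms, and $G$ is the cone over the left edge of the square. Put $y=\vartheta_0+\frac13\vartheta_2$ and $z=\vartheta_0+\frac23\vartheta_2$. Then (2) asks for the maximum of $y+1/y+1/z$ over negative $y,z$ with $2y\leqslant z$ and $2z\leqslant y$. It is attained at $z=2y$, $y=-\sqrt{3/2}$.

Hence $H^{**}(a)=-\sqrt6$, which corrects the value $-2\sqrt3$ printed in [5]. The function $h_a$ equals $\frac23$ and $\frac16$ at the two atoms and 0 elsewhere. Direct computation gives $B(g_a,h_a)=\sqrt6-2$, in agreement with Theorem 3.

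The last example shows that the second term in (11) cannot be omitted, and that steepness is needed in the last assertion of Theorem 3.

*Example 3.* Let $\gamma(t)=(1+t)\ln(1+t)-t$, so that $u(r)=|e^r-1|_+$. Let $X$ consist of three copies of $\{1,2,\dots\}$. At the point $k$ of the respective copies, let $\varphi$ equal

$$(1,k,0,0),\qquad(1,0,k,0),\qquad(1,2k,k,1),$$

and let the masses be $e^{-k}k^{-3}$, $k^{-2}$ and $e^{-k}k^{-3}$. For the face $E=\{b\in M\colon b_3=0\}$,

$$dom(K_E)=\{\vartheta_1\leqslant1,\ \vartheta_2\leqslant0\},\qquad\Theta=dom(K_E)\cap\{2\vartheta_1+\vartheta_2\leqslant1\}.$$

Let $f$ equal $e^k-1$ on the first copy and 0 elsewhere. Put $s=(0,2,1,0)$ and $a=m(f)+s$. The face $E$ contains all points $b$ with $b_3=0$, $b_1,b_2>0$ and $0<b_0<b_1+b_2$, so $a\in ri(E)$. The cone $N$ is generated by $(0,1,0,0)$ and $(0,0,1,0)$. It follows that $F=E$, $G=N$ and $cl(\Theta+G^\perp)=\Theta$.

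For $\eta=(0,1,0,0)$ and $\vartheta^*=(0,1,-1,0)$ one has $f_{E,\eta}=f_{E,\vartheta^*}=f$. Thus $m(f)$ is a subgradient of $K_E$ at both points. Further, $s$ is normal to $dom(K_E)$ at $\eta$ and to $\Theta$ at $\vartheta^*$. Hence these points are the primal and dual maximizers required in Theorem 3, and $g_a=h_a=f$. The first term in (11) is zero, and yet the gap equals $\langle\eta-\vartheta^*,s\rangle=1$.
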